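# A SHORT PROOF OF THE LIMIT THEOREM FOR KERNEL REGRESSION UNDER LONG-RANGE DEPENDENT NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

For a smooth regression function observed at equally spaced points with long-range dependent normal errors, and for undersmoothing bandwidths, Csörgő and Mielniczuk stated white noise limits for the Gasser–Müller and Priestley–Chao estimators. For bandwidths that are multiples of the design spacing, they also stated Gumbel limits for the maximal deviations over a grid. We give a short proof of all four parts of their theorem, under weaker assumptions and with a corrected centering in the Gumbel limits. An example shows that the correction is necessary. The Gumbel law is obtained from a first-order differential equation for the distribution function of the maximum, without Gaussian comparison inequalities or any result from extreme-value theory.

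*Key words and phrases.* Long-range dependence, kernel regression, maximal deviations, Gumbel distribution, Gaussian conditioning.

**1. Introduction.** Let an unknown function $g\colon[0,1]\to\mathbb R$ be observed through

$$Y_i=g(i/n)+Z_i,\qquad i=1,\dots,n. \tag{1.1}$$

The errors are jointly normal with mean zero and $E(Z_iZ_j)=r(|i-j|)$, where $r(0)=1$ and $r(x)=x^{-\alpha}L(x)$ for $x\ge1$. Here $0<\alpha<1$, and $L$ is eventually positive and slowly varying at infinity. Since $r$ does not depend on $n$, we may regard the errors as part of one stationary sequence $\{Z_i\}_{i\in\mathbb Z}$. For a density $K$ and bandwidths $b_n\to0$, the estimators of Gasser and Müller (1979) and of Priestley and Chao (1972) are

$$g_n(x)=\sum_{i=1}^n\frac{Y_i}{b_n}\int_{(i-1)/n}^{i/n}K\Big(\frac{x-t}{b_n}\Big)dt,\qquad \hat g_n(x)=\sum_{i=1}^n\frac{Y_i}{nb_n}K\Big(\frac{x-i/n}{b_n}\Big). \tag{1.2}$$

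Theorem 1 of Csörgő and Mielniczuk (1995), a paper cited below as CM, makes two assertions about each estimator, under smoothness and bandwidth conditions. First, the normalized errors at distinct interior points are asymptotically independent and normal. Second, the largest error over a grid of mesh $b_n$ is asymptotically Gumbel. The second assertion is the counterpart of Woodroofe's (1967) theorem on density estimation from independent data. Mean squared error rates in (1.1) had been found by Hall and Hart (1990), and Deo (1997) and Robinson (1997) later proved asymptotic normality for errors that form a linear process. We know of no later proof of the maximal deviation statements.

The argument in CM has several stages. Three covariance lemmas, one of which uses fractional Brownian motion, serve to verify a condition of Berman for Gaussian maxima. The two-sided limit then requires a normal comparison inequality, the Fisher–Tippett theorem and the asymptotic independence of maxima and minima. Finally, a pathwise approximation carries the results from $g_n$ to $\hat g_n$.

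Our proof rests on one observation. If one coordinate of a weakly correlated Gaussian vector is forced to equal a high level $u$, the probability that the others stay below $u$ hardly changes. Hence the distribution function of the normalized maximum nearly solves $F'(x)=e^{-x}F(x)$, which is the equation of the Gumbel law. For the maximum modulus the equation merely acquires a factor 2. All we need to know about the random part of the estimators is a variance limit and a crude covariance bound, and one lemma gives these for both estimators. The only results quoted in the proof are two textbook properties of slowly varying functions.

The ingredients have precedents. The formula for the density of a Gaussian maximum is familiar from work on absolute continuity and anti-concentration; see Ylvisaker (1968) and Chernozhukov, Chetverikov and Kato (2015). Coupling a vector with its conditioned version is the idea behind the Stein–Chen treatment of Gaussian exceedances by Holst and Janson (1990). The separation of near from distant indices goes back at least to Berman (1964). Isaev, Rodionov, Zhang and Zhukovskii (2021) give a related elementary approach to dependent maxima, although their Gaussian application uses Berman's inequality.

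One change in the statement is unavoidable: *parts* (ii) *and* (iv) *of the theorem in CM are false with the centering printed there*. That centering has the wrong sign before $\frac12\log(4\pi)$, evidently a misprint, since Proposition 2 of CM has the right one. More seriously, the proof of that proposition replaces an exact standard deviation $\sigma_n$ by its limit $\sigma$. This requires $(\sigma_n-\sigma)\log(1/b_n)\to0$, which the hypotheses do not imply. We therefore correct the centering and leave the conclusions otherwise unchanged. No assumption is added, and the two boundedness conditions on $L$, numbered (2.8) and (2.9) in CM, are dropped.

Section 2 contains the groundwork, and Section 3 the theorem and its proof. Section 4, which the proof does not use, examines the centering and gives the counterexample. Limits are taken as $n\to\infty$ unless indicated otherwise, inequalities are asserted for all large $n$, and $C$ denotes constants that do not depend on $n$.

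**2. Auxiliary results.** From now on we assume that $b_n\to0$, that $nb_n\to\infty$ and that

$$K\text{ is a continuous density vanishing outside }(-1,1),\qquad \int vK(v)\,dv=0, \tag{2.1}$$

$$g\text{ is twice differentiable on }[0,1],\text{ with }g'\text{ and }g''\text{ bounded.} \tag{2.2}$$

Write $b=b_n$ and $k=nb_n$, where $k$ need not be an integer, and put

$$\sigma^2=\iint\frac{K(u)K(v)}{|u-v|^\alpha}\,du\,dv .$$

For $i\in\mathbb Z$ and $x\in\mathbb R$, let $w_i(x)$ denote either of the two systems of weights in (1.2), namely

$$\frac1k\int_{i-1}^iK\Big(\frac{nx-s}k\Big)ds\qquad\text{or}\qquad\frac1kK\Big(\frac{nx-i}k\Big).$$

In both cases

$$w_i(x)=\frac1kK\Big(\frac{nx-\xi}k\Big)\quad\text{for some }\xi\in[i-1,i]. \tag{2.3}$$

Thus $0\le w_i(x)\le C/k$, and $w_i(x)=0$ unless $|i-nx|<2k$. In particular, $\sum_iw_i(x)\le C$. Define

$$W_n(x)=\frac1{\sqrt{r(k)}}\sum_{i\in\mathbb Z}w_i(x)Z_i,\qquad x\in\mathbb R .$$

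If $b\le x\le1-b$, only the indices $1\le i\le n$ contribute, so $\sqrt{r(k)}\,W_n(x)$ is the estimator minus its mean.

We use the uniform convergence theorem and Potter's bound [Bingham, Goldie and Teugels (1987), Theorems 1.2.1 and 1.5.6]. The first says that $L(tx)/L(x)\to1$ as $x\to\infty$, locally uniformly in $t>0$. The second says that for each $\delta>0$ there is an $x_0$ such that

$$0<L(y)/L(x)\le2\max\{(y/x)^\delta,(x/y)^\delta\},\qquad x,y\ge x_0 .$$

Fix $0<\beta<\alpha<\gamma<1$ and take $\delta=\min(\alpha-\beta,\gamma-\alpha)$. Then

$$\frac1{r(k)}\le Ck^\gamma,\qquad\frac{|r(m)|}{r(k)}\le C\max\Big\{\Big(\frac km\Big)^\beta,\Big(\frac km\Big)^\gamma\Big\},\quad m=1,2,\dots. \tag{2.4}$$

The first inequality is Potter's bound with $x=k$ and $y=x_0$. The second is Potter's bound when $m\ge x_0$, and follows from the first when $m<x_0$, because $|r(m)|\le1$.

LEMMA 1. *For either system of weights,* $\operatorname{Var}W_n(x)\to\sigma^2$ *uniformly in* $x\in\mathbb R$, *and*

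$$|\operatorname{Cov}(W_n(x),W_n(y))|\le C\Big(\frac b{|x-y|}\Big)^\beta,\qquad x\ne y. \tag{2.5}$$

*If $K$ is Lipschitz, the variances for the two systems differ by $O(1/k)$, uniformly in $x$.*

PROOF. Let $x=x_n$ be arbitrary, and for $t\ge0$ put

$$H_n(t)=k\sum_iw_i(x)w_{i+\lceil kt\rceil}(x),\qquad H(t)=\int K(v)K(v-t)\,dv .$$

Both functions vanish for $t\ge4$. By (2.3), $H_n(t)$ is a Riemann sum of mesh $1/k$ for $H(t)$ in which the arguments of $K$ are displaced by at most $2/k$. Hence $\sup_t|H_n(t)-H(t)|\le C\omega(2/k)$, where $\omega$ is the modulus of continuity of $K$. Grouping the terms of the variance by lag gives

$$\operatorname{Var}W_n(x)=\frac{H_n(0)}{k\,r(k)}+2\int_0^4\frac{r(\lceil kt\rceil)}{r(k)}H_n(t)\,dt. \tag{2.6}$$

By (2.4), the first term is $O(k^{\gamma-1})$ and $|r(\lceil kt\rceil)|/r(k)\le Ct^{-\gamma}$ on $(0,4]$. The integrand tends to $t^{-\alpha}H(t)$, so dominated convergence gives the limit $2\int_0^4t^{-\alpha}H(t)\,dt=\sigma^2$. If $K$ is Lipschitz, the two versions of $H_n$ differ by $O(1/k)$, and therefore so do the two versions of (2.6).

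Now let $d=|x-y|/b$. For $d<8$, (2.5) follows from the Cauchy–Schwarz inequality. For $d\ge8$, the product $w_i(x)w_j(y)$ vanishes unless $|i-j|\ge(d-4)k\ge dk/2$. In that case $|r(|i-j|)|/r(k)\le Cd^{-\beta}$ by (2.4). Since the weights have bounded sums, (2.5) follows. □

The next lemma is the usual bias estimate.

LEMMA 2. *Uniformly in $b\le x\le1-b$, we have $Eg_n(x)-g(x)=O(b^2+b/k)$. If $K$ is Lipschitz, we also have $E\hat g_n(x)-g(x)=O(b^2+1/k)$.*

PROOF. Since $g'$ is bounded, $Eg_n(x)=\int K(v)g(x-bv)\,dv+O(1/n)$, and $1/n=b/k$. By Taylor's formula and (2.1), the integral is $g(x)+O(b^2)$. For Lipschitz $K$, (2.3) shows that corresponding weights of the two estimators differ by $O(k^{-2})$. Only $O(k)$ of them are nonzero, so $E\hat g_n(x)-Eg_n(x)=O(1/k)$. □

We turn to maxima. Put

$$p=\lfloor1/b\rfloor-1,\qquad\lambda=\log(1/b),\qquad a_n=\sqrt{2\lambda},\qquad c_n^\circ=2\lambda-\tfrac12\log(4\pi\lambda). \tag{2.7}$$

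To treat the one-sided and two-sided cases together, let $M(X)$ be either $\max_{1\le j\le p}X_j$ or $\max_{1\le j\le p}|X_j|$, and set $\theta=1$ or $\theta=2$ accordingly.

PROPOSITION 1. *For each $n$, let $X=\{X_j\}_{j\in\mathbb Z}$ be a stationary Gaussian sequence with standard normal marginals and correlation function $\rho=\rho_n$. Suppose that $|\rho(d)|\le Ad^{-\beta}$ for all $d\ge1$, where $A,\beta>0$ do not depend on $n$. Then*

$$F_n(x):=P\{a_nM(X)-c_n^\circ\le x\}\to\exp(-\theta e^{-x}),\qquad x\in\mathbb R .$$

PROOF. *Step 1: the correlations stay away from $\pm1$.* This is a quantitative form of the argument that closes Lemma 3 of CM. Fix a positive integer $m$ with $Am^{-\beta}\le\frac12$. Given $d\ge1$, choose $s=\pm1$ with $s\rho(d)=|\rho(d)|$. The triangle inequality in $L^2$ along the chain $X_0,\,sX_d,\,s^2X_{2d},\dots,s^mX_{md}$ gives

$$1\le E(X_0-s^mX_{md})^2\le2m^2(1-|\rho(d)|).$$

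Thus $|\rho(d)|\le1-2\varepsilon$ for all $d\neq0$, where $\varepsilon=1/(4m^2)$.

*Step 2: the density of the maximum.* The variables $X_j-\rho(j-i)X_i$, $1\le j\le p$, are jointly independent of $X_i$. So the conditional law of $(X_1,\dots,X_p)$ given $X_i=u$ is the law of the vector $X^{i,u}$ defined by

$$X^{i,u}_j=X_j+\rho(j-i)(u-X_i).$$

By Step 1, the maximum is almost surely attained at a single index. Let $\varphi$ be the standard normal density. Summing over that index, and using symmetry when $\theta=2$, we get for $z>0$

$$P\{M(X)>z\}=\theta\sum_{i=1}^pP\{X_i>z,\ M(X)\le X_i\}=\theta\sum_{i=1}^p\int_z^\infty\varphi(u)P\{M(X^{i,u})\le u\}\,du .$$

Substitute $u=(y+c_n^\circ)/a_n$. For $x>-c_n^\circ$ this gives

$$1-F_n(x)=\theta\int_x^\infty h_n(y)G_n(y)\,dy, \tag{2.8}$$

where

$$G_n(y)=\frac1p\sum_{i=1}^pP\{M(X^{i,u})\le u\},\qquad h_n(y)=\frac{p\varphi(u)}{a_n}=pb\,\exp\Big\{-y-\frac{(y-\frac12\log(4\pi\lambda))^2}{4\lambda}\Big\}.$$

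Since $pb\le1$ and $pb\to1$, we have $h_n(y)\le e^{-y}$ and $h_n(y)\to e^{-y}$.

*Step 3: $G_n(y)-F_n(y)\to0$ for each fixed $y$.* Here $u\sim a_n\to\infty$. Given $i$, call an index $j\in\{1,\dots,p\}$ *near* if $|\rho(j-i)|>u^{-3}$. There are $O(u^{3/\beta})$ near indices, and $i$ is one of them. Consider the event on which

$$|X_j|\le\varepsilon u\ \text{ for all near }j,\qquad\big||X_j|-u\big|>2u^{-2}\ \text{ for all }1\le j\le p .$$

By the union bound, its complement has probability at most

$$Cu^{3/\beta}e^{-\varepsilon^2u^2/2}+8pu^{-2}\varphi(u-2u^{-2}).$$

This bound does not depend on $i$. It tends to zero because $p\varphi(u-2u^{-2})\le e^{2/u}a_nh_n(y)=O(u)$.

On the event we have $|X_i|\le u=X_i^{i,u}$. For every other near $j$, we have $|X_j|\le u$ and

$$|X_j^{i,u}|\le\varepsilon u+(1-2\varepsilon)u+\varepsilon u=u .$$

For the remaining $j$ we have $|X^{i,u}_j-X_j|\le2u^{-2}$, so $X_j^{i,u}$ and $X_j$ lie on the same side of $u$ and on the same side of $-u$. Hence, on this event, $M(X^{i,u})\le u$ if and only if $M(X)\le u$. Averaging over $i$ proves the claim.

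*Step 4: integration.* By (2.8), $F_n$ is absolutely continuous on $(-c_n^\circ,\infty)$ with derivative $\theta h_nG_n$. Integrating the derivative of $F_n(y)\exp(\theta e^{-y})$ over $(x,\infty)$, we obtain

$$1-F_n(x)\exp(\theta e^{-x})=\theta\int_x^\infty\exp(\theta e^{-y})\big[h_n(y)G_n(y)-e^{-y}F_n(y)\big]dy .$$

The bracket tends to zero by Step 3, and its absolute value is at most $e^{-y}$. So the right side tends to zero by dominated convergence. □

**3. Main results.** With the notation of (2.7), let $\Pi_n=\{b,2b,\dots,pb\}$, which is a subset of $[b,1-b]$. Define

$$D_n(x)=\Big(\frac{(nb_n)^\alpha}{L(nb_n)}\Big)^{1/2}\{g_n(x)-g(x)\},\qquad\sigma_n^2=\frac{(nb_n)^\alpha}{L(nb_n)}\operatorname{Var}g_n(b_n),$$

and let $\hat D_n$ be $D_n$ with $\hat g_n$ in place of $g_n$. The number $\sigma_n$ does not depend on $g$, and $\sigma_n\to\sigma$ by Lemma 1. The centering constant is

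$$c_n=\frac{\sigma_n}\sigma\,c_n^\circ=\frac{\sigma_n}{\sigma}\Big\{2\log\frac1{b_n}-\frac12\log\log\frac1{b_n}-\frac12\log(4\pi)\Big\}.$$

THEOREM 1. *In the model* (1.1), *assume* (2.1), (2.2), $b_n\to0$ *and* $nb_n\to\infty$.

(i) *If $nb_n^{1+4/\alpha}/L^{1/\alpha}(nb_n)\to0$, then for any fixed $0<x_1<\dots<x_q<1$,*

$$(D_n(x_1),\dots,D_n(x_q))\to\sigma(N_1,\dots,N_q)\quad\text{in distribution}, \tag{3.1}$$

*where the $N_j$ are independent and standard normal.*

(ii) *If $nb_n$ is an integer and $nb_n^{1+4/\alpha}\log^{1/\alpha}(1/b_n)/L^{1/\alpha}(nb_n)\to0$, then for each $x\in\mathbb R$ and either sign,*

$$P\Big\{\sqrt{2\log(1/b_n)}\,\max_{t\in\Pi_n}\frac{\pm D_n(t)}\sigma-c_n\le x\Big\}\to\exp(-e^{-x}), \tag{3.2}$$

$$P\Big\{\sqrt{2\log(1/b_n)}\,\max_{t\in\Pi_n}\frac{|D_n(t)|}\sigma-c_n\le x\Big\}\to\exp(-2e^{-x}). \tag{3.3}$$

(iii) *Under the conditions of* (i), *if $K$ is Lipschitz, then* (3.1) *also holds for* $\hat D_n$.

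(iv) *Under the conditions of* (ii), *if $K$ is Lipschitz and $nb_n/\log(1/b_n)\to\infty$, then* (3.2) *and* (3.3) *also hold for $\hat D_n$, with the same $c_n$.*

The hypotheses of each part follow from those of the same part in CM. There $K$ is differentiable throughout. In (iii) and (iv), CM also require that $K'$ be bounded and that $nb_n^{1+\eta}\to\infty$ for some $\eta>0$, and the latter implies $nb_n/\log(1/b_n)\to\infty$.

PROOF OF THEOREM 1. Fix one of the estimators, and let $W_n$ be formed from its weights. On $[b,1-b]$, the process $D_n$ or $\hat D_n$ differs from $W_n$ by a deterministic function, whose supremum norm we call $\Delta_n$. Lemma 2 and the bound $1/r(k)\le Ck$ give

$$\Delta_n^2\le C\Big(\frac{b^4}{r(k)}+b^2\Big)\ \text{ for }g_n,\qquad\Delta_n^2\le C\Big(\frac{b^4}{r(k)}+\frac1k\Big)\ \text{ for }\hat g_n .$$

Raised to the power $\alpha$, the bandwidth conditions in (i) and (ii) read $b^4/r(k)\to0$ and $\lambda b^4/r(k)\to0$. Also, $\lambda b^2\to0$ always, and $\lambda/k\to0$ in (iv). Thus $\Delta_n\to0$ in (i) and (iii), and $a_n\Delta_n\to0$ in (ii) and (iv).

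By Lemma 1, the covariance matrix of the centered normal vector $(W_n(x_1),\dots,W_n(x_q))$ tends to $\sigma^2$ times the identity. This proves (i) and (iii).

For (ii) and (iv), put $s_n^2=\operatorname{Var}W_n(b)$. Then $s_n=\sigma_n$ in (ii), and $s_n=\sigma_n+O(1/k)$ in (iv) by Lemma 1. In both cases $c_n=(s_n/\sigma)c_n^\circ+o(1)$. Since $k$ is an integer, $w_{i+k}(x+b)=w_i(x)$. Hence, for either fixed sign, the sequence $X_j=\pm W_n(jb)/s_n$ is stationary, and by (2.5) it satisfies the hypothesis of Proposition 1. Each of the statistics in (3.2) and (3.3) equals

$$\frac{s_n}\sigma\{a_nM(X)-c_n^\circ\}+O(a_n\Delta_n)+o(1)$$

for the appropriate $M$. Since $s_n/\sigma\to1$, Proposition 1 completes the proof. □

**4. Discussion.** The limits in (3.2) and (3.3) are continuous and strictly increasing, so another sequence $c_n'$ can replace $c_n$ if and only if $c_n'-c_n\to0$. Theorem 1 therefore identifies all valid centerings, and it contains every case in which the statement printed in CM is true.

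The printed centering is $c_n^\circ+\log(4\pi)$, and the one evidently intended is $c_n^\circ$. From the definition of $c_n$,

$$c_n-c_n^\circ=(1+o(1))\,\frac{\sigma_n^2-\sigma^2}{\sigma^2}\,\log\frac1{b_n}. \tag{4.1}$$

The next result shows that $c_n^\circ$ is adequate in standard cases, but not under all the hypotheses of CM.

PROPOSITION 2. *Assume the conditions of Theorem* 1(ii), *and let $K$ be Lipschitz.*

(a) *If $L(x)=\ell+o(1/\log x)$ as $x\to\infty$ for some $\ell>0$, and $nb_n^{1+\eta}\to\infty$ for some $\eta>0$, then $c_n-c_n^\circ\to0$.*

(b) *If $L(x)=\frac12+\frac\alpha4\log x$ for $x\ge1$, $b_n=\lceil\sqrt n\,\rceil/n$, and $K$ vanishes outside $(-\frac12,\frac12)$, then*

$$c_n-c_n^\circ\to\kappa:=\frac1{\sigma^2}\iint K(u)K(v)\frac{\log|u-v|}{|u-v|^\alpha}\,du\,dv<0 .$$

PROOF. Let $t_n=\lceil kt\rceil/k$. Since $t\le t_n\le t+1/k$,

$$0\le\int_0^\infty(t^{-\alpha}-t_n^{-\alpha})\,dt\le\frac{k^{\alpha-1}}{1-\alpha}.$$

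In (2.6) we have $H_n=H+O(1/k)$, and $H(t)=0$ for $t\ge2$. Consequently,

$$\sigma_n^2-\sigma^2=2\int_0^2t_n^{-\alpha}\Big[\frac{L(kt_n)}{L(k)}-1\Big]H(t)\,dt+O(k^{\gamma-1}).$$

In case (a) the bracket is bounded, and it is $o(1/\log k)$ uniformly for $t\ge k^{-1/2}$. The range $t<k^{-1/2}$ contributes $O(k^{(\alpha-1)/2})$. Thus $\sigma_n^2-\sigma^2=o(1/\log k)$. Since $\lambda\le\eta^{-1}\log k$, the assertion follows from (4.1).

In case (b) the bracket equals $(\log t_n)/(\log k+2/\alpha)$, and $\lambda\sim\log k$. Since $t_n^{-\alpha}|\log t_n|\le Ct^{-\gamma}$ on $(0,2]$, dominated convergence gives

$$\lambda(\sigma_n^2-\sigma^2)\to2\int_0^2t^{-\alpha}(\log t)H(t)\,dt=\kappa\sigma^2 .$$

Now apply (4.1). The limit is negative because $|u-v|<1$ wherever $K(u)K(v)>0$. □

The condition on $L$ in (a) holds for fractional Gaussian noise, where $L(x)=\ell+O(x^{-2})$.

To see that (b) is a counterexample, we must check that its $r$ is a covariance. For $x\ge1$,

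$$r''(x)=\alpha x^{-\alpha-2}\big[(\alpha+1)L(x)-\tfrac14(2\alpha+1)\big]>0,$$

and $r(0)-2r(1)+r(2)=r(2)>0$. So the sequence $r(0),r(1),\dots$ is convex and tends to zero. Pólya's criterion [Feller (1971), Section XV.3] states that an even continuous function is positive definite if it equals 1 at the origin, is convex on $[0,\infty)$ and tends to zero at infinity. It applies to the even piecewise linear interpolant of this sequence.

Moreover, $0<L(x)\le2L(nb_n)$ for $1\le x\le n$, which gives conditions (2.8) and (2.9) of CM. All their bandwidth conditions hold because $b_n\sim n^{-1/2}$. With a smooth symmetric $K$ as in (b) and $g=0$, every hypothesis of their theorem is therefore satisfied. Yet with centering $c_n^\circ$ the limit in (3.2) is $\exp(-e^{-(x-\kappa)})$, and with the printed centering it is $\exp(-e^{-(x-\kappa)}/(4\pi))$. Neither equals $\exp(-e^{-x})$.
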